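# Principal Components Regression Below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components are often included in a regression to adjust for latent factors, but they miss any factor weaker than the Baik–Ben Arous–Péché threshold. We show that the adjustment remains possible, and determine how accurately. The setting is a latent variable model with $k$ factors, a fixed number of responses, and $p\ge n$ predictors with independent, homoscedastic normal noise. The target is the covariance matrix of the responses given the factors, assumed well conditioned; it determines the adjusted effect of a treatment on an outcome. We give a closed-form estimator that needs only an upper bound on $k$, and an explicit matrix that describes its error. For normal data and loadings, we prove a matching two-point lower bound at every parameter value. Both results hold up to a factor polynomial in the bound on $k$. If $k$ is fixed and every factor is at least $\rho\le 1$ times as strong as the threshold, the minimax rate is $\min(1,n^{-1/2}\rho^{-2k})$. Thus, root-$n$ estimation is possible at any fixed fraction of the threshold. If $\rho<1$ is fixed and $\log n\ll k=n^{o(1)}$, the rate is $n^{-(2/\pi)\arctan\sqrt\rho+o(1)}$.

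## 1 Introduction

Principal components frequently stand in for variables that an analyst would like to control for but cannot observe. Examples are ancestry in genetic association studies (Price et al., 2006) and the state of the economy in factor-augmented regressions (Bai and Ng, 2006). This practice requires strong factors. When the numbers of predictors and observations are comparable, the leading sample components are asymptotically orthogonal to every factor below a certain threshold (Baik et al., 2005; Onatski, 2012). The predictors alone do not even permit consistent detection of such factors (Onatski et al., 2014). The factors can nevertheless confound a regression severely.

Ekvall (2020) argued that failures of classical principal components regression (PCR) are often due to the estimator, which ignores the responses, rather than to the model. He proposed a joint likelihood estimator and proved it consistent when $p/n\to0$. That likelihood is in general unbounded when $p>n$. We ask how far the argument extends: with the help of the responses, can one regress on components that cannot be recovered, and at what cost?

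We use the latent variable model in Appendix C of Ekvall (2020), with an unstructured error covariance for the responses. Let $p\ge n$ and $\eta=\sqrt{n/p}$. We observe $Y\in\mathbb R^{n\times r}$ and $X\in\mathbb R^{n\times p}$ satisfying

$$Y=W\Gamma+E\Psi^{1/2}\quad\text{and}\quad X=\sqrt\tau\,\big(\eta^{-1/2}WT^{1/2}U^{\mathsf T}+V\big).\tag{1}$$

Here $W\in\mathbb R^{n\times k}$ holds standardized factors, $E$ and $V$ are standardized noise, $U\in\mathbb R^{p\times k}$ holds normalized loadings, and $T=\operatorname{diag}(t_1,\dots,t_k)$ is positive definite. For independent normal observations and a fixed semi-orthogonal $U$, this is a PCR model with predictor covariance $\tau(I_p+UDU^{\mathsf T})$, where $D=\sqrt{p/n}\,T$. We call $t_j$ the strength of factor $j$; the detection threshold is $t_j=1$.

The target is $\Psi$, the residual covariance in the infeasible regression of $Y$ on $W$. It determines how much of each response the factors explain. If the first response is an outcome and the second a treatment, then $\theta=\Psi_{12}/\Psi_{22}$ is the treatment coefficient adjusted for the factors.

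Let $T_0$ and $\Gamma_0$ be the parts of $T$ and $\Gamma$ belonging to factors with $t_j<1$. We show that the attainable accuracy is given by

$$\Delta=n^{-1/2}I_r+\Gamma_0^{\mathsf T}\big(I+\sqrt n\,\Phi\big)^{-1}\Gamma_0,\qquad \Phi=\sum_{i\ge1}T_0^i\Gamma_0\Gamma_0^{\mathsf T}T_0^i.\tag{2}$$

Specifically, $a^{\mathsf T}\Psi b$ can be estimated with error of order $(a^{\mathsf T}\Delta a\cdot b^{\mathsf T}\Delta b)^{1/2}$, and not better, up to a factor polynomial in $k$. No eigenvalue gaps are required, and very strong and very weak factors may be present together.

To describe the estimator, let $\gamma_j^{\mathsf T}$ be row $j$ of $\Gamma$ and define

$$G(z)=\Psi+\sum_{j=1}^k\frac{\gamma_j\gamma_j^{\mathsf T}}{1-zt_j}.$$

This is a transform of the measure with mass $\gamma_j\gamma_j^{\mathsf T}$ at $t_j$ and mass $\Psi$ at zero. We estimate $G$ inside the unit disk and then extract the mass at zero.

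Fix an integer $\bar k\ge\max(k,2)$. Let $\hat\tau$ be the average of the $n-\bar k$ smallest eigenvalues of $XX^{\mathsf T}/p$, and put

$$\hat J=\frac{XX^{\mathsf T}/\hat\tau-(n+p)I_n}{\sqrt{np}},\qquad \hat G(z)=\frac{1+\eta z}{n}\,Y^{\mathsf T}\{(1+z^2)I_n-z\hat J\}^{-1}Y.$$

With $L=16\bar k^5$, $R=1-1/L$, and $z_l=Re^{\mathrm i\pi(2l-1)/(2L)}$, define the real symmetric matrices

$$\hat m_j=\frac1{2L}\sum_{l=1}^{2L}z_l^{-j}\hat G(z_l),\qquad \hat H=(\hat m_{i+j})_{i,j=0}^{L-1}.$$

For a positive definite $M$, let $\mathcal S(M)$ be the inverse of the leading $r\times r$ block of $M^{-1}$; otherwise set $\mathcal S(M)=0$. For a ridge parameter $\lambda>0$, the estimator is

$$\hat\Psi=\mathcal S(\hat H+2\lambda I).\tag{3}$$

Recent theory for weak factors (Bai and Ng, 2023; Fan et al., 2024; Liao et al., 2026) rests on consistent estimation of the factors, which here requires $t_j\to\infty$. Bykhovskaya et al. (2025) treat factors near the threshold, but their target is the strength itself. Zhu (2019) gives minimax results without strong factors for pure factor models and panel regressions. Identification from proxies of an unobserved confounder is studied by Miao et al. (2018). We know of no earlier rate for $\Psi$ or $\theta$ below the threshold.

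The closest work in method is that of Kong and Valiant (2018), who combine moment estimates with polynomial approximation to estimate the variance of a response given the observed predictors. Lu (2026) studies linear functionals of the coefficient in that regression when $p>n$. Those results concern worst cases and a different target. Several of our tools are classical. Recovering an atom from a Hankel matrix is the Christoffel function method (Akhiezer, 1965; Capon, 1969). The approximation of $G$ by $\hat G$ is a version of known resolvent limits (Benaych-Georges and Nadakuditi, 2012; Bloemendal et al., 2014). The two-point benchmark is in the spirit of Cai and Low (2015). The main new step is to show that a particular rank-one change in the covariance of the latent variables moves $\Psi$ by the amount in (2) and is nearly invisible in the data.

Section 2 contains the upper and lower bounds and their consequences. Section 3 covers computation and error assessment, and Section 4 discusses limitations.

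## 2 Main results

### 2.1 Estimation

Write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semi-definite order. Let $Z=[W,E]$, $\bar T=\operatorname{diag}(T,0_{r\times r})$, and $\bar\Gamma=[\Gamma^{\mathsf T},\Psi^{1/2}]^{\mathsf T}$. Then $Y=Z\bar\Gamma$ and $G(z)=\bar\Gamma^{\mathsf T}(I-z\bar T)^{-1}\bar\Gamma$. Fix $c\ge2$ and $\alpha\in(0,1)$.

**Assumption 1.** We have $p\ge n$. The entries of $V$ are independent standard normal, and $V$ is independent of $(Z,U)$.

**Assumption 2.** Every entry of $Z^{\mathsf T}Z/n-I$ and of $U^{\mathsf T}U-I$ has second moment at most $c/n$.

**Assumption 3.** We have $\|\Gamma\|\le c$ and $c^{-1}I\preceq\Psi\preceq cI$.

Assumption 2 allows factors that are non-normal, serially dependent, or fixed, and loadings that are fixed or random. Assumption 3 places no restriction on $T$.

Throughout, $C$ denotes a constant depending only on $c$, $r$, and $\alpha$, and **$K$ denotes a quantity of the form $C\bar k^C$**. Both may change between occurrences. Thus $K$ is bounded if $\bar k$ is, and $K=n^{o(1)}$ if $\bar k=n^{o(1)}$. All probabilistic statements assume $n\ge K$ for a sufficiently large such $K$.

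**Theorem 2.1.** *Suppose Assumptions 1–3 hold. There is a $K$ such that, if $n\ge K$ and $\lambda\ge Kn^{-1/2}$, then with probability at least $1-\alpha$,*

$$\tfrac12\Delta\preceq\hat\Psi-\Psi\preceq C\sqrt n\,\lambda\,\Delta.$$

With $\lambda=Kn^{-1/2}$, the Cauchy–Schwarz inequality gives

$$|a^{\mathsf T}(\hat\Psi-\Psi)b|\le K(a^{\mathsf T}\Delta a\cdot b^{\mathsf T}\Delta b)^{1/2}\quad\text{for all }a,b\in\mathbb R^r.\tag{4}$$

The proof uses a variational form of (2). For a power series $q(t)=\sum_{i\ge0}q_it^i$ with $q_i\in\mathbb R^r$, let $\|q\|^2=\sum_i\|q_i\|^2$ and

$$F(q)=\sum_{j:t_j<1}\{\gamma_j^{\mathsf T}q(t_j)\}^2+n^{-1/2}\|q\|^2.$$

Minimizing over $q_1,q_2,\dots$ is a ridge regression on $[T_0\Gamma_0,T_0^2\Gamma_0,\dots]$, so

$$a^{\mathsf T}\Delta a=\min\{F(q):q(0)=a\}.\tag{5}$$

We also need one probabilistic and one deterministic lemma. These and all other deferred proofs are in Appendix A.

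**Lemma 2.2.** *Under Assumptions 1–3, $\max_l\|\hat G(z_l)-G(z_l)\|\le Kn^{-1/2}$ with probability at least $1-\alpha$.*

**Lemma 2.3.** *For every $a\in\mathbb R^r$ there is a polynomial $q$ of degree less than $L$ such that $q(0)=a$, $q(t_j)=0$ whenever $t_j\ge1$, and $F(q)\le Ca^{\mathsf T}\Delta a$.*

*Proof of Theorem 2.1.* Define $H$ as $\hat H$, with $G$ in place of $\hat G$. Identify a polynomial $q$ of degree less than $L$ with its coefficient vector, and write $H[q]$ for the quadratic form. Let $\omega(t)=\{1+(Rt)^{2L}\}^{-1}$. For $0\le j<2L$,

$$\frac1{2L}\sum_l\frac{z_l^{-j}}{1-z_lt}=t^j\omega(t),$$

as is seen by expanding these rational functions at $t=0$. Hence

$$H[q]=q(0)^{\mathsf T}\Psi q(0)+\sum_{j=1}^k\omega(t_j)\{\gamma_j^{\mathsf T}q(t_j)\}^2.\tag{6}$$

Moreover,

$$(\hat H-H)[q]=\frac1{2L}\sum_lq(1/z_l)^{\mathsf T}\{\hat G(z_l)-G(z_l)\}q(1/z_l),$$

and $(2L)^{-1}\sum_l\|q(1/z_l)\|^2=\sum_iR^{-2i}\|q_i\|^2\le e^2\|q\|^2$. On the event in Lemma 2.2, we therefore have $\|\hat H-H\|\le\lambda$, and so

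$$H+\lambda I\preceq\hat H+2\lambda I\preceq H+3\lambda I.$$

Now $a^{\mathsf T}\mathcal S(M)a=\min\{M[q]:q(0)=a\}$ for positive definite $M$. The left inequality of the theorem follows from (5), (6), and $\omega\ge1/2$ on $[0,1]$. The right inequality follows by inserting the polynomial from Lemma 2.3. □

### 2.2 Optimality

By the *normal model* we mean (1) with all entries of $W$, $E$, $V$, and $\sqrt p\,U$ independent standard normal. It satisfies Assumptions 1 and 2 when $p\ge n$. In this subsection, $\bar k=\max(k,2)$ and $\alpha=1/4$.

**Theorem 2.4.** *Consider the normal model with $p\ge n\ge K$ and any parameter $(\tau,T,\Gamma,\Psi)$ satisfying Assumption 3. For every $a,b\in\mathbb R^r$ there is a parameter $(\tau,T',\Gamma',\Psi')$ with the same $k$ such that:*

1. *the ordered strengths satisfy $t_j\le t_j'\le2t_j$, the covariance matrix of the responses at most doubles, $\Psi\preceq\Psi'\preceq2\Psi$, and $\Delta'\preceq K\Delta$;*
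2. *the two distributions of $(X,Y)$ are within $1/4$ in total variation; and*
3. *$|a^{\mathsf T}(\Psi'-\Psi)b|\ge K^{-1}(a^{\mathsf T}\Delta a\cdot b^{\mathsf T}\Delta b)^{1/2}$.*

Thus, even if the parameter is known to be one of these two, every estimator errs by at least half the bound in part 3, with probability at least $3/8$, at one of them. By part 1, our estimator satisfies (4) at both with the same $\Delta$. The alternative uses neither additional nor weaker factors.

The conclusions carry over to the treatment coefficient. Take $a=e_1-\theta e_2$ and $b=e_2$, where the $e_i$ are coordinate vectors. Then $\tilde\Psi_{12}/\tilde\Psi_{22}-\theta=a^{\mathsf T}(\tilde\Psi-\Psi)b/\tilde\Psi_{22}$ for both $\tilde\Psi=\hat\Psi$ and $\tilde\Psi=\Psi'$.

The proof relies on two lemmas. The first bounds a rational function slightly outside the unit disk. The second is the central estimate. It says that in certain directions $u$ the data explain almost none of the variation in $\|Zu\|^2$, which is of order $\sqrt n$.

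**Lemma 2.5.** *Let $0<\delta\le1/2$, $k\le\bar k$, and $t_1,\dots,t_k\in(0,1-\delta]$. If $h(z)=v_0+\sum_jv_j/(1-t_jz)$ with $v_j\in\mathbb R^r$, then $\|h(z)\|^2\le200(\bar k/\delta)\|h\|^2$ for $|z|\le1+\delta/(4\bar k)$.*

**Lemma 2.6.** *Let $Z\in\mathbb R^{n\times d}$, $d\le\bar k+r$, have independent standard normal entries. Let $Y=Z\bar\Gamma$, where $\bar\Gamma^{\mathsf T}\bar\Gamma\succeq c^{-1}I$. Given $Z$, let the $p\ge n$ columns of $X$ be independent $N(0,I+\eta Z\bar TZ^{\mathsf T}/n)$, where $0\preceq\bar T\preceq\{1-1/(4\bar k)\}I$. Suppose $\|u\|\le K$ and*

$$\|\bar\Gamma^{\mathsf T}(I-z\bar T)^{-1}u\|\le Kn^{-1/4}\quad\text{for }|z|\le1+1/(8\bar k^2).\tag{7}$$

*Then $\mathbb E\big|\mathbb E(\|Zu\|^2\mid X,Y)-n\|u\|^2\big|\le K$.*

*Proof of Theorem 2.4.* Take $\tau=1$ and $\delta=1/(2\bar k)$. Define $\Delta_-$ as in (2), using only the factors with $t_j\le1-\delta$. The function

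$$\prod_{j:1-\delta<t_j<1}\frac{1-t/t_j}{1-t_jt}$$

equals one at zero and has modulus at most $(1-\delta)^{-\bar k}\le2$ on the unit disk. Multiplying the minimizer in (5) for $\Delta_-$ by this function shows that $\Delta\preceq4\Delta_-$.

The factors with $t_j>1-\delta$ contribute an independent summand to $(X,Y)$. We leave that summand unchanged, so we may delete it when bounding total variation. Accordingly, $T$, $\Gamma$, $\Phi$, and $Z$ now involve only the remaining factors.

For a unit vector $e$ to be chosen, let $f=\Delta_-^{-1/2}e$ and define $u=(u_1,u_2)$ by

$$u_1=-(I+\sqrt n\,\Phi)^{-1}\Gamma f,\qquad u_2=\Psi^{-1/2}\Delta_-f.$$

The function $h(z)=\bar\Gamma^{\mathsf T}(I-z\bar T)^{-1}u$ has Taylor coefficients $h_0=n^{-1/2}f$ and $h_i=\Gamma^{\mathsf T}T^iu_1$ for $i\ge1$. Therefore

$$\sqrt n\,\|h\|^2+\|u_1\|^2=n^{-1/2}\|f\|^2+u_1^{\mathsf T}(I+\sqrt n\,\Phi)u_1=f^{\mathsf T}\Delta_-f=1.$$

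Also $\|u_2\|^2\le c\|\Delta_-\|\le C$. Thus $\|u\|\le C$, and Lemma 2.5 gives (7).

For $0\le\epsilon\|u\|^2\le\delta/2$, let $\mathsf P_\epsilon$ be the distribution of $(X,Y)$ when the rows of $Z$ are instead independent $N(0,\Xi)$, with $\Xi=(I-\epsilon uu^{\mathsf T})^{-1}$. The score for $\epsilon$ is

$$\tfrac12\{\mathbb E_\epsilon(\|Zu\|^2\mid X,Y)-nu^{\mathsf T}\Xi u\}.$$

We apply Lemma 2.6 to $Z\Xi^{-1/2}$, $\Xi^{1/2}\bar\Gamma$, $\Xi^{1/2}\bar T\Xi^{1/2}$, and $\Xi^{1/2}u$. The third of these has norm at most $(1-\delta)/(1-\delta/2)\le1-\delta/2$. By the Sherman–Morrison formula, the function in (7) becomes

$$\bar\Gamma^{\mathsf T}(\Xi^{-1}-z\bar T)^{-1}u=\frac{h(z)}{1-\epsilon u^{\mathsf T}(I-z\bar T)^{-1}u}.$$

On the disk in (7), $\|(I-z\bar T)^{-1}\|\le4/(3\delta)$, so the denominator has modulus at least $1/3$. The lemma thus bounds the expected absolute score by $K$ along the path. Consequently, the total variation distance between $\mathsf P_0$ and $\mathsf P_\epsilon$ is at most $K\epsilon$. A sufficiently small $\epsilon$ of the form $1/K$ gives part 2.

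The distribution $\mathsf P_\epsilon$ again belongs to the normal model. To see this, diagonalize the covariance matrix of $T^{1/2}W_i$, absorb the rotation into $U$, and regress $Y_i$ on the standardized factors. Since $I\preceq\Xi\preceq2I$, all of part 1 except the bound on $\Delta'$ follows. The new residual covariance is

$$\Psi'=\Psi^{1/2}(I-\epsilon u_2u_2^{\mathsf T})^{-1}\Psi^{1/2}=\Psi+\frac{\epsilon}{1-\epsilon\|u_2\|^2}\,\Delta_-^{1/2}ee^{\mathsf T}\Delta_-^{1/2}.$$

Let $e$ bisect the smaller angle between the lines spanned by $\Delta_-^{1/2}a$ and $\Delta_-^{1/2}b$. Then $|a^{\mathsf T}(\Psi'-\Psi)b|\ge(\epsilon/2)\|\Delta_-^{1/2}a\|\|\Delta_-^{1/2}b\|$, which gives part 3.

Finally, restore the deleted factors and apply Theorem 2.1 at both parameters, with a larger $c$ and a common $\lambda=Kn^{-1/2}$. By part 2, the events $\hat\Psi\preceq\Psi+K\Delta$ and $\hat\Psi\succeq\Psi'+\Delta'/2$ intersect. Since $\Psi'\succeq\Psi$, we get $\Delta'\preceq2K\Delta$. □

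### 2.3 Rates

The next proposition evaluates (2). For $\Gamma\neq0$, let $m$ be the smallest integer for which the column space of $[\Gamma,T\Gamma,\dots,T^{m-1}\Gamma]$ is invariant under $T$. This is the number of steps after which the Krylov sequence underlying partial least squares stops growing.

**Proposition 2.7.** *Suppose Assumption 3 holds.*

1. *For all strengths, $\|\Delta\|\le\min\big(C,\ n^{-1/2}\prod_{j:t_j<1}t_j^{-2}\big)$.*
2. *Let $T=\rho T_1$, with $T_1$ and $\Gamma\ne0$ fixed and $\rho\|T_1\|\le1/2$. Then $\|\Delta\|\asymp\min(1,n^{-1/2}\rho^{-2m})$, with constants depending on $T_1$ and $\Gamma$.*
3. *Fix $\rho\in(0,1)$. If every $t_j\ge\rho$, then $\|\Delta\|\le Cn^{-(2/\pi)\arctan\sqrt\rho}$. If $k/\log n\to\infty$ and $k=n^{o(1)}$, this bound is attained up to a factor $n^{o(1)}$ by parameters with $\|\Gamma\|=1$ and every $t_j\ge\rho$.*

By part 1, each factor below the threshold multiplies the bound on $\Delta$ by $t_j^{-2}$. In particular, $\hat\Psi$ attains the root-$n$ rate whenever $\bar k$ is bounded and the strengths are bounded away from zero.

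Part 2 quantifies the value of additional responses. If the strengths are distinct, then $m=\lceil k/r\rceil$ for almost every $\Gamma$. Indeed, dividing the factors evenly among the responses gives Vandermonde blocks that attain this value, and rank is generically maximal. Recording more responses can therefore improve the order of the error, with no exclusion restriction imposed on them.

For worst-case statements, consider the PCR models (1) with independent standard normal entries in $W$, $E$, and $V$, a fixed semi-orthogonal $U$, Assumption 3, and $k$ factors of strength at least $\rho$. Let $\epsilon_n(k,\rho)$ be the infimum of the $\epsilon$ for which some estimator is within $\epsilon$ of $\Psi$ with probability at least $3/4$ throughout this class.

**Corollary 2.1.** *Let $n\to\infty$ with any $p\ge n$.*

1. *For fixed $k$, $\epsilon_n(k,\rho)\asymp\min(1,n^{-1/2}\rho^{-2k})$ uniformly in $\rho\in(0,1]$. In particular, $\epsilon_n(k,\rho)\to0$ if and only if $\rho\,n^{1/(4k)}\to\infty$.*
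2. *For fixed $\rho\in(0,1)$, $k/\log n\to\infty$, and $k=n^{o(1)}$, we have $\epsilon_n(k,\rho)=n^{-(2/\pi)\arctan\sqrt\rho+o(1)}$.*

## 3 Implementation

### 3.1 Computing the estimator

One eigendecomposition of $XX^{\mathsf T}$ gives $\hat\tau$ and every $\hat G(z_l)$. What remains is a discrete Fourier transform and a linear system of size $rL$. No non-convex optimization is involved. When $\bar k$ is fixed, the choice $\lambda=n^{-1/2}\log n$ meets the condition of Theorem 2.1 for large $n$. It avoids the unspecified constant at the cost of a logarithmic factor.

### 3.2 Bounding the error without selecting k

The matrix $\Delta$ is unknown, but a computable bound exists if a lower bound $\rho\le1$ on the strengths is available. Some such input is necessary, since a factor of vanishing strength cannot be told apart from $E$. Define

$$\hat H^+=(\hat m_{i+j+1})_{i,j=0}^{L-1},\qquad\hat\Delta=\rho^{-1}\mathcal S(\hat H^++4\lambda I).$$

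**Proposition 3.1.** *Under the conditions of Theorem 2.1, if every $t_j\ge\rho$, then with probability at least $1-\alpha$,*

$$\hat\Psi-\hat\Delta\preceq\Psi\preceq\hat\Psi\quad\text{and}\quad\hat\Delta\preceq C\rho^{-1}\sqrt n\,\lambda\,\Delta.$$

This confidence set is valid for every $k\le\bar k$. With $\lambda=Kn^{-1/2}$, its size is within a factor $K/\rho$ of the rate at the true parameter.

## 4 Discussion

The detection threshold limits recovery of the factors from the predictors. With a fixed number of factors, adjustment for them remains possible at strengths smaller by a power of $n$. The responses make this possible, because their projections onto the non-leading sample components carry information about the weak factors.

The results have limitations. We assume normal, homoscedastic predictor noise and $p\ge n$. The upper and lower bounds differ by a power of $\bar k$, so they determine the exponent of $n$ only when $\bar k=n^{o(1)}$. The values of $L$ and $\lambda$ were chosen to simplify the proofs and are likely too large for practice. We have neither derived a limiting distribution nor examined the estimator numerically.

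## A Proofs

We take $\tau=1$, since (3) does not depend on the scale of $X$. Write $A=O_*(a_n)$ if $(\mathbb E\|A\|^s)^{1/s}\le C_sKa_n$ for every $s\ge1$, with $K$ not depending on $s$. Such a bound holds *on* an event if it holds after multiplication by the event's indicator. An event is *negligible* if its probability is at most $C_sn^{-s}$ for every $s$. Only finitely many quantities $K$ occur, so we may assume each is at most $n^{1/8}$. Then $A=O_*(n^{-1/2})$ implies that $\{\|A\|>n^{-1/4}\}$ is negligible.

Let $d=k+r$, $J=\{XX^{\mathsf T}-(n+p)I\}/\sqrt{np}$, $\xi=z+1/z$, and

$$\varphi(x,z)=\frac{1+\eta z}{1-xz+z^2}=\frac{1+\eta z}{z(\xi-x)}.$$

If $|z|=R$, then $|1+\eta z|\ge1/L$ and $\xi$ is at distance at least $L^{-2}$ from $[-2,2]$. The next two lemmas hold uniformly over $|z|=R$. They also hold with $2L$ in place of $L$.

**Lemma A.1.** *Let $V_2$ be an $(n-d)\times p$ standard normal matrix, $J_2=\{V_2V_2^{\mathsf T}-(n+p)I\}/\sqrt{np}$, and $\mathcal G=\{\|J_2\|\le2+1/(2L^2)\}$. Then $\mathcal G^c$ is negligible and, on $\mathcal G$,*

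$$\frac{\operatorname{tr}(\xi I-J_2)^{-1}}{n-d}=\frac z{1+\eta z}+O_*(n^{-1/2}).$$

*Proof.* With probability at least $1-2e^{-s^2/2}$, the singular values of $V_2$ are within $\sqrt n+s$ of $\sqrt p$ (Davidson and Szarek, 2001). Taking $s=n^{1/4}$ gives the first claim.

An orthogonal transformation fixing $e_1$ takes $V_2V_2^{\mathsf T}$ to $BB^{\mathsf T}$, where $B$ is lower bidiagonal with independent entries $B_{jj}\sim\chi_{p-j+1}$ and $B_{j+1,j}\sim\chi_{n-d-j}$ (Dumitriu and Edelman, 2002). The transformed $J_2$, say $\tilde J$, is tridiagonal. Up to errors $O_*(jn^{-1/2})$ in row $j$, its diagonal is $(-\eta,0,\dots,0)$ and its off-diagonal entries are one.

Let $v_j=z^j/(1+\eta z)$. Then $(\xi+\eta)v_1-v_2=1$ and $\xi v_j=v_{j-1}+v_{j+1}$. Since $|v_j|\le LR^j$, it follows that $(\xi I-\tilde J)v=e_1+O_*(n^{-1/2})$. On $\mathcal G$ the resolvent has norm at most $2L^2$, so $e_1^{\mathsf T}(\xi I-J_2)^{-1}e_1=v_1+O_*(n^{-1/2})$. By rotational invariance, the conditional expectation of the left side given the eigenvalues is the normalized trace. □

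Let $S=Z^{\mathsf T}Z/n$, $T_n=\operatorname{diag}(T^{1/2}U^{\mathsf T}UT^{1/2},0)$, and $\Lambda=(I+\bar T)^{-1/2}$. Let $\mathcal A$ be the event that $\|S-I\|$ and $\|U^{\mathsf T}U-I\|$ are at most $1/2$. On $\mathcal A$, complete $O_1=Z(Z^{\mathsf T}Z)^{-1/2}$ to an orthogonal matrix $[O_1,O_2]$. Given $(Z,U)$, the matrices $V_1=O_1^{\mathsf T}V$ and $V_2=O_2^{\mathsf T}V=O_2^{\mathsf T}X$ are independent standard normal. On $\mathcal A\cap\mathcal G$, define

$$M(z)=\frac{z}{1+\eta z}\cdot\frac{wS^{-1}-\tilde XN\tilde X^{\mathsf T}}{\sqrt{np}},$$

where

$$w=n+p+\sqrt{np}\,\xi,\qquad\tilde X=S^{-1/2}O_1^{\mathsf T}X,\qquad N=I+V_2^{\mathsf T}(wI-V_2V_2^{\mathsf T})^{-1}V_2.$$

The second factor in $M(z)$ is the Schur complement of $\xi I-J_2$ in $\xi I-J$, multiplied on both sides by $S^{-1/2}$. Thus, whenever $\xi I-J$ is invertible,

$$Z^{\mathsf T}\varphi(J,z)Z/n=M(z)^{-1}.\tag{8}$$

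**Lemma A.2.** *Under Assumption 1, on $\mathcal A\cap\mathcal G$, $\Lambda\{M(z)-S^{-1}+zT_n\}\Lambda=O_*(n^{-1/2})$.*

*Proof.* Condition on $(Z,U)$. Since $w/\sqrt{np}=(1+\eta z)(z+\eta)/(\eta z)$, Lemma A.1 gives

$$\frac{\operatorname{tr}N}p=1+\frac{n-d}p\left\{\frac w{\sqrt{np}}\frac{\operatorname{tr}(\xi I-J_2)^{-1}}{n-d}-1\right\}=1+\eta z+O_*(p^{-1/2}).$$

The matrix $N-I$ has rank at most $n$ and norm at most $K/\eta$, so its Frobenius norm is at most $K\sqrt p$. Given its eigenvalues, $N$ is rotationally invariant. Representing a uniform direction as a normalized normal vector therefore gives $o^{\mathsf T}No=\operatorname{tr}N/p+O_*(p^{-1/2})$ for any unit vector $o$ independent of $V_2$.

The rows of $\Lambda\tilde X$ are independent of $V_2$ and have norms $O_*(\sqrt p)$. By polarization,

$$\Lambda\tilde XN\tilde X^{\mathsf T}\Lambda=(1+\eta z)\Lambda\tilde X\tilde X^{\mathsf T}\Lambda+O_*(\sqrt p).$$

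Also $\tilde X=(np)^{1/4}\bar T^{1/2}[U,0]^{\mathsf T}+S^{-1/2}V_1$, whence

$$\Lambda\tilde X\tilde X^{\mathsf T}\Lambda=\Lambda(\sqrt{np}\,T_n+pS^{-1})\Lambda+O_*(\sqrt p).$$

The claim follows because $w-(1+\eta z)p=\sqrt{np}\,(1+\eta z)/z$. □

*Proof of Lemma 2.2.* By Assumption 2 and Markov's inequality, $\|S-I\|+\|U^{\mathsf T}U-I\|\le Kn^{-1/2}$ with probability at least $1-\alpha/3$. At each node, $|1-z_lt|\ge(1+t)/(4L)$ for $t\ge0$. Hence the inverse of $\Lambda(I-z_l\bar T)\Lambda$ has norm at most $4L$. Lemma A.2, (8), and a union bound show that, with probability at least $1-2\alpha/3$,

$$\max_l\|Y^{\mathsf T}\varphi(J,z_l)Y/n-G(z_l)\|\le Kn^{-1/2}.$$

It remains to replace $J$ by $\hat J$. Project the rows of $X$ onto a $(p-k)$-dimensional subspace orthogonal to the columns of $U$. This writes $XX^{\mathsf T}$ as $\tilde V\tilde V^{\mathsf T}$ plus a positive semi-definite matrix of rank at most $k$, where $\tilde V$ is $n\times(p-k)$ standard normal. We have $\tilde V\tilde V^{\mathsf T}=pI+O_*(\sqrt{np})$ and $\operatorname{tr}(\tilde V\tilde V^{\mathsf T})=np+O_*(\sqrt{np})$. Interlacing then gives $\hat\tau=1+O_*(\eta/n)$.

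Thus, with probability at least $1-\alpha/3$, corresponding eigenvalues of the commuting matrices $J$ and $\hat J$ satisfy $|\hat x-x|\le K(2+|x|)/n$. At the nodes, $|\operatorname{Im}\xi|\ge L^{-2}$ and $|\xi|\le3$. Therefore $\|\varphi(\hat J,z_l)-\varphi(J,z_l)\|\le K/n$. Since $\|Y^{\mathsf T}Y/n\|\le C$ on $\mathcal A$, the proof is complete. □

*Proof of Lemma 2.5.* Merge repeated $t_j$ and put $t_0=0$. The Takenaka–Malmquist functions

$$\frac{\sqrt{1-t_j^2}}{1-t_jz}\prod_{i<j}\frac{z-t_i}{1-t_iz},\qquad 0\le j\le k,$$

are orthonormal on the unit circle, and their span contains each coordinate of $h$. On the stated disk, $|1-t_jz|\ge3(1-t_j)/4$, so $(1-t_j^2)/|1-t_jz|^2\le4/\delta$. Hence

$$\left|\frac{z-t_j}{1-t_jz}\right|^2=1+\frac{(|z|^2-1)(1-t_j^2)}{|1-t_jz|^2}\le1+\frac3{\bar k}.$$

Each basis function thus has squared modulus at most $4e^3/\delta$, and the Cauchy–Schwarz inequality finishes the proof. □

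*Proof of Lemma 2.3.* Let $\delta=\bar k^{-3}$, and use a minus subscript for quantities formed from the factors with $t_j\le1-\delta$. For any $u$, apply Lemma 2.5 to $h(z)=\sum_{i\ge1}\Gamma_-^{\mathsf T}T_-^iu\,z^i$, which has $\|h\|^2=u^{\mathsf T}\Phi_-u$. Parseval's identity on the circle of radius $1+1/(4\bar k^4)$ gives

$$\sum_{i>15\bar k^5}\|h_i\|^2\le200\bar k^4e^{-7\bar k}\|h\|^2\le\tfrac12\|h\|^2.$$

The first $15\bar k^5$ terms of $\Phi_-$ therefore sum to at least $\Phi_-/2$. By the ridge calculation behind (5), some polynomial $\tilde q$ of degree at most $15\bar k^5$ satisfies $\tilde q(0)=a$ and $F_-(\tilde q)\le2a^{\mathsf T}\Delta_-a\le2a^{\mathsf T}\Delta a$.

To handle the other factors, put $\sigma=1-1/\bar k$ and

$$g(t)=\frac{(1-t)\{1-(\sigma t)^{\bar k^2}\}}{1-\sigma t}.$$

This is a polynomial of degree $\bar k^2$ with $g(0)=1$ and $g(1)=0$. On the unit disk, $|g|\le2(1+e^{-\bar k})/(1+\sigma)\le e^{2/\bar k}$. If $t_j>1-\delta$ and $|t|\le1$, the maximum principle gives $|g(t/t_j)|\le(1-\delta)^{-\bar k^2}e^{2/\bar k}\le e^{4/\bar k}$. Thus

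$$q(t)=\tilde q(t)\prod_{j:t_j>1-\delta}g(t/t_j)$$

has degree less than $L$, has the required zeros, and satisfies $F(q)\le e^8F_-(\tilde q)$. □

*Proof of Lemma 2.6.* We construct a random variable with conditional mean zero given $(X,Y)$ that equals $-\|Zu\|^2/2$, up to a constant and an error of size $K$.

*Step 1: quadratic forms.* After a rotation of $\mathbb R^d$, $(Z,X)$ has the distribution in the normal model, with zero strengths allowed. Thus Lemma A.2 applies, $\mathcal A^c$ is negligible, and $M(z)=I-z\bar T+O_*(n^{-1/2})$ on $\mathcal A\cap\mathcal G$.

First use this with $2L$ in place of $L$, at $z=\pm\{1-1/(2L)\}$. Both matrices $M(z)$ are positive definite outside a negligible event. The Schur complement criterion then places the spectrum of $J$ between the two values of $\xi$. Hence the event $\mathcal H$ that the spectrum lies in

$$\mathcal I=[-2-1/(2L^2),\,2+1/(2L^2)]$$

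has negligible complement. On $\mathcal H$, $\|\varphi(J,z)\|\le K$ for $|z|=R$. By (8), on $\mathcal H$ and uniformly in such $z$,

$$Z^{\mathsf T}\varphi(J,z)Z/n=(I-z\bar T)^{-1}+O_*(n^{-1/2}).\tag{9}$$

Let $\mu$ be the rescaled Marchenko–Pastur law on $[-2,2]$, with density $\sqrt{4-x^2}/\{2\pi(1+\eta x+\eta^2)\}$. It satisfies $\int(\xi-x)^{-1}d\mu=z/(1+\eta z)$ for $0<|z|<1$. Partial fractions give

$$\int\varphi(x,z)\varphi(x,t)\,d\mu(x)=\frac1{1-zt}.\tag{10}$$

So the polynomials defined by $\varphi(x,t)=\sum_j\varphi_j(x)t^j$ are orthonormal, with $\varphi_0=1$ and $\varphi_1=x+\eta$. On the filled ellipse $\mathcal E=\{z+1/z:R\le|z|\le1\}$ they satisfy $|\varphi_j|\le(2j+1)R^{-j}$.

Write $J=\sum_ix_io_io_i^{\mathsf T}$, $\zeta_i=Z^{\mathsf T}o_i$, and $\Sigma(x)=\varphi(x,\bar T)$. For a scalar or matrix function $f$ analytic on $\mathcal E$, put $Q[f]=n^{-1}\sum_if(x_i)\zeta_i\zeta_i^{\mathsf T}$. Cauchy's formula, (9), and (10) give, on $\mathcal H$,

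$$Q[f]=\int f\,\Sigma\,d\mu+O_*\big(n^{-1/2}\sup\nolimits_{\mathcal E}\|f\|\big).\tag{11}$$

In particular, $s_n=(Q[\varphi_0],Q[\varphi_1])$ equals $s_*=(I,\bar T)$ up to $O_*(n^{-1/2})$.

*Step 2: the likelihood.* By the Woodbury identity, the joint log-density of $(Z,X)$ is $-\sum_i\|\zeta_i\|^2/2+n\ell(s_n)/2$ plus a function of $X$. Here

$$\ell(S_0,S_1)=-\eta^{-2}\log|I+\eta\bar TS_0|+\eta^{-1}\operatorname{tr}\{\Theta(S_0+\eta S_1)\},\qquad\Theta=(I+\eta\bar TS_0)^{-1}\bar T.$$

Since $d\Theta=-\eta\Theta(dS_0)\Theta$, the gradient in the trace inner product is

$$\nabla\ell=\big(-\Theta(S_0+\eta S_1)\Theta,\ \Theta\big).$$

For $S_0\succeq0$ we have $\|\Theta\|\le1$. The first three derivatives of $\ell$ are therefore bounded by $K(1+\|S_0\|+\|S_1\|)$, uniformly in $\eta\le1$.

For a pair $g=(g_0,g_1)$ of symmetric matrices, write $g[x]=g_0+\varphi_1(x)g_1$. For $\Xi$ near $I$, define

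$$P_\Xi(x)=\Xi^{-1}-\nabla\ell(\Xi,\Xi\bar T\Xi)[x].$$

With $\tilde T=\Xi^{1/2}\bar T\Xi^{1/2}$, substitution gives $\Xi^{1/2}P_\Xi\Xi^{1/2}=(I-x\tilde T+\tilde T^2)(I+\eta\tilde T)^{-1}$. Hence, on $\mathcal E$,

$$P_\Xi(x)^{-1}=\sum_{j\ge0}\varphi_j(x)\,\Xi(\bar T\Xi)^j.$$

In particular, $P=P_I$ is the inverse of $\Sigma$. Differentiating at $\Xi=I$ in the direction $uu^{\mathsf T}$ yields

$$P\dot\Sigma P=uu^{\mathsf T}+\{\nabla^2\ell(s_*)\dot s\}[x],\tag{12}$$

where

$$\dot\Sigma(x)=\sum_{i,j\ge0}\varphi_{i+j}(x)\,\bar T^iuu^{\mathsf T}\bar T^j,\qquad\dot s=(uu^{\mathsf T},\ uu^{\mathsf T}\bar T+\bar Tuu^{\mathsf T}).$$

By orthonormality, $\dot s=(\int\varphi_0\dot\Sigma\,d\mu,\int\varphi_1\dot\Sigma\,d\mu)$. Also $\|\dot\Sigma\|\le K$ on $\mathcal E$.

Let $\Pi$ project onto the column space of $\bar\Gamma$, and put $\mathcal R=\Pi\dot\Sigma\Pi$. By (7) and Cauchy's estimate, $\|\Pi\bar T^iu\|\le Kn^{-1/4}\{1+1/(8\bar k^2)\}^{-i}$. Summing the series gives

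$$\sup\nolimits_{\mathcal E}\|\mathcal R\|\le Kn^{-1/2}.\tag{13}$$

*Step 3: integration by parts.* Define $A=(I-\Pi)\dot\Sigma(I+\Pi)/2$ and $B=AP$. Then

$$A+A^{\mathsf T}=\dot\Sigma-\mathcal R,\qquad B\Sigma=A,\qquad\Pi B=0.$$

Let $\tilde B$ agree with $B$ on $\mathcal I$, be continuous on $\mathbb R$, and be constant on each side of $\mathcal I$. By Cauchy's estimate, $\tilde B$ and its Lipschitz constant are bounded by $K$.

Given $X$, conditioning on $Y$ fixes exactly the vectors $\Pi\zeta_i$. The vector field with components $\tilde B(x_i)\zeta_i$ leaves these fixed. Its divergence in the remaining coordinates is $\sum_i\operatorname{tr}\tilde B(x_i)$. The conditional density has normal tails, so integration by parts shows that

$$\mathcal Z=\sum_i\operatorname{tr}\tilde B(x_i)+\sum_i\zeta_i^{\mathsf T}\{\nabla\ell(s_n)[x_i]-I\}\tilde B(x_i)\zeta_i$$

satisfies $\mathbb E(\mathcal Z\mid X,Y)=0$.

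The first sum has standard deviation at most $K$. Indeed, $X-V$ has rank at most $d$, so by interlacing, replacing $X$ by $V$ changes the sum by at most $K$. After that replacement, its squared gradient in $V$ is at most $K\operatorname{tr}(VV^{\mathsf T})/(np)$, and the Gaussian Poincaré inequality applies.

*Step 4: cancellation.* Work on $\mathcal H$ and let

$$g=\nabla\ell(s_n)-\nabla\ell(s_*)=\nabla^2\ell(s_*)(s_n-s_*)+O_*(n^{-1}).$$

Since $\nabla\ell(s_n)[x]-I=-P(x)+g[x]$, the second sum in $\mathcal Z$ splits into two parts. By (12), the first part is

$$-\frac n2\operatorname{tr}Q[P(\dot\Sigma-\mathcal R)P]=-\frac12\|Zu\|^2-\frac n2\langle\nabla^2\ell(s_*)\dot s,s_n\rangle+\frac n2\operatorname{tr}Q[P\mathcal RP].\tag{14}$$

By (11) and (13), the last term is a non-random number plus $O_*(1)$.

The second part is $n\sum_{j=0}^1\operatorname{tr}(g_jQ[\varphi_jB])$. By (11), $Q[\varphi_jB]=\int\varphi_jA\,d\mu+O_*(n^{-1/2})$. By (13), its symmetric part is $\dot s_j/2+O_*(n^{-1/2})$. As $g=O_*(n^{-1/2})$, the second part equals

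$$\frac n2\langle\nabla^2\ell(s_*)(s_n-s_*),\dot s\rangle+O_*(1).\tag{15}$$

The Hessian is symmetric, so the terms linear in $s_n$ in (14) and (15) cancel.

On the negligible event $\mathcal H^c$, all the terms involved are $O_*(n)$, because $S$ and $J$ are $O_*(1)$. Altogether, $\mathbb E\big|\mathcal Z+\|Zu\|^2/2-\kappa\big|\le K$ for some non-random $\kappa$. Taking conditional expectations gives $\mathbb E|\mathbb E(\|Zu\|^2\mid X,Y)-2\kappa|\le2K$. Taking the unconditional expectation gives $|n\|u\|^2-2\kappa|\le2K$. □

*Proof of Proposition 2.7.* For part 1, use (5) with $q=a$, and with $q=a\prod_{t_j<1}(1-t/t_j)/(1-t_jt)$. The product has constant modulus $\prod_{t_j<1}t_j^{-1}$ on the unit circle.

For part 2, let $\mathcal V$ be the invariant space defining $m$. Since $T_1$ is invertible, the columns of $T_1\Gamma,\dots,T_1^m\Gamma$ span $\mathcal V$. Thus $\Phi$ has range $\mathcal V$ and is bounded below there by a multiple of $\rho^{2m}$. This gives the upper bound.

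By minimality of $m$, the columns of $T_1\Gamma,\dots,T_1^{m-1}\Gamma$ span a proper subspace of $\mathcal V$, which cannot contain all the columns of $\Gamma$. Choose a unit vector $u$ orthogonal to that subspace with $\Gamma^{\mathsf T}u\ne0$. Then $u^{\mathsf T}\Phi u=O(\rho^{2m})$, and the Cauchy–Schwarz inequality gives

$$\|\Delta\|\ge\frac{\|\Gamma^{\mathsf T}u\|^2}{1+\sqrt n\,u^{\mathsf T}\Phi u}.$$

For part 3, let $\psi_\rho(t)=\operatorname{artanh}\sqrt{(t-\rho)/(1-\rho t)}$, $\nu=(\log n)/\pi$, and

$$q(t)=a\,\frac{\cos\{\nu\psi_\rho(t)\}}{\cosh(\nu\arctan\sqrt\rho)}.$$

The numerator is even in the square root, so $q$ is analytic in the unit disk, and $q(0)=a$. The numerator has modulus at most one on $[\rho,1)$. It has modulus at most $n^{1/4}$ on the disk, since $|\operatorname{Im}\psi_\rho|<\pi/4$. The upper bound now follows from (5).

For the converse, fix $\rho<\rho_0<\rho_1<1$. Let $t_j$ and $w_j$ be the nodes and weights of the $k$-point Gauss quadrature for the uniform distribution on $[\rho_0,\rho_1]$, and set $\gamma_j=\sqrt{w_j}\,e_1$. The minimizer in (5) for $a=e_1$ is a scalar function $q$ times $e_1$, with $\|q\|^2\le\sqrt n\,\Delta_{11}$.

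Let $\tilde q$ be its Taylor polynomial of degree $k-1$. On $[\rho_0,\rho_1]$, $|q-\tilde q|=O(\rho_1^k\|q\|)$, which is at most $\Delta_{11}^{1/2}$ for large $n$. The quadrature is exact for $\tilde q^2$, so the mean of $\tilde q^2$ on the interval is at most $4\Delta_{11}$. Expanding in Legendre polynomials gives $\tilde q^2\le4k^2\Delta_{11}$ there, and hence $q^2\le9k^2\Delta_{11}$. On the circle $|t|=\rho_1$, $|q|^2\le\sqrt n\,\Delta_{11}/(1-\rho_1^2)$.

In the disk $|t|<\rho_1$ slit along $[\rho_0,\rho_1)$, the function $(4/\pi)|\operatorname{Im}\psi_{\rho_0/\rho_1}(t/\rho_1)|$ is harmonic. It equals zero on the slit and one on the circle. The maximum principle for $\log|q|$, evaluated at zero, gives

$$1\le\frac{9k^2}{1-\rho_1^2}\,\Delta_{11}\,n^{(2/\pi)\arctan\sqrt{\rho_0/\rho_1}}.$$

Letting $\rho_0\downarrow\rho$ and $\rho_1\uparrow1$ sufficiently slowly completes the proof. □

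*Proof of Corollary 2.1.* The upper bounds follow from Theorem 2.1 and Proposition 2.7.

For the lower bounds, apply Theorem 2.4 with $\Psi=I$ and with $a=b$ a leading unit eigenvector of $\Delta$. In part 1, take $t_j=(j+1)\rho$ and $\gamma_j=k^{-1/2}e_1$, so that $m=k$. If $(k+1)\rho\le1/2$, use part 2 of Proposition 2.7; otherwise $\Delta\succeq n^{-1/2}I$ suffices. In part 2, take the quadrature parameter above, for fixed $\rho_0$ and $\rho_1$.

Conditionally on $U$, a normal model is a PCR model with fixed semi-orthogonal loadings and the same $\Psi$. Its strengths are the eigenvalues of $T^{1/2}U^{\mathsf T}UT^{1/2}$. Since $\|U^{\mathsf T}U-I\|\to0$ in probability, under both parameters this model belongs to the class with probability tending to one. Any estimator therefore errs by at least $\|\Delta\|/K$ with probability at least $3/8-o(1)$ somewhere in the class. □

*Proof of Proposition 3.1.* Define $H^+$ using $G$ in place of $\hat G$. As in the proof of Theorem 2.1, and on the same event, $\|\hat H^+-H^+\|\le\lambda$ provided the $K$ in that theorem is large enough. Also $H^+[q]=\sum_jt_j\omega(t_j)\{\gamma_j^{\mathsf T}q(t_j)\}^2$. With minima over polynomials of degree less than $L$ satisfying $q(0)=a$, (6) gives

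$$a^{\mathsf T}(\hat\Psi-\Psi)a\le\rho^{-1}\min_q\{H^+[q]+3\lambda\|q\|^2\}\le a^{\mathsf T}\hat\Delta a\le\rho^{-1}\min_q\{H^+[q]+5\lambda\|q\|^2\}.$$

Lemma 2.3 bounds the last expression as claimed. □
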